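# A Robust Baseline for Ramp-Constrained Dispatch: The Tradeoff Between Ramp Augmentation and Constraint Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-augmented dispatch relies on a robust online algorithm that meets demand without violating any ramp limit or operating range. We ask how close one can come to such an algorithm if all that is known is that the demand could be met with perfect foresight. We consider $n$ generators on a single bus, symmetric ramp limits, deterministic algorithms and an unbounded horizon. The algorithm may ramp $1+\epsilon$ times faster than the clairvoyant, and we seek the smallest factor by which the operating ranges must be widened in the worst case. For $\epsilon=0$ this factor is exactly $n$. For $0<\epsilon\le1$ it is $\min\{n,\epsilon^{-1/2}\}$, up to a factor $O(\log^2(2/\epsilon))$. Thus any fixed ramp augmentation removes the dependence on fleet size, and the exponent $1/2$ is optimal. The algorithm achieving the factor $n$ is explicit, while the upper bound in terms of $\epsilon$ is an existence result.

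# 1 INTRODUCTION

## 1.1 Motivation

Chen [3] designs dispatch algorithms that combine untrusted advice $\mathsf{ADV}$ with a trusted algorithm $\mathsf{ROB}$. In that model, the combined algorithm may exceed the ramp limits by a factor $1+\epsilon$. A dispatch may also leave the generators' operating ranges, in which case external reserves cover the excess. The algorithm $\mathsf{ROB}$ is assumed to need neither concession.

This assumption is strong. An operator sees only the total demand, and many feasible schedules can produce the same totals. These schedules leave headroom on different generators, so they prepare for different futures. An online algorithm must be ready for all of them.

We therefore apply the two concessions to $\mathsf{ROB}$ itself. *If the demand is only known to be feasible in hindsight, how much constraint violation is unavoidable, and how much of it can ramp augmentation remove?* The question applies equally to lossless batteries, with ramp limits read as power limits and operating ranges as energy capacities.

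## 1.2 Related Work

**Online Optimization with Ramp Constraints.** Badiei et al. [1] and Shi et al. [17] give cost guarantees under ramp limits. Christianson et al. [4] guarantee feasibility by coupling planning with dispatch. Chen [3] bounds constraint violation as a proportion of the violation of the advice, given a baseline that has none.

**Causal Allocation.** The closest work is that of Li et al. [11] on the price of causality. They show that two batteries can cover a set of signals in hindsight but not causally. They also compute the optimal causal procurement for battery fleets whose total capacity is at most twice their total rate. In their model, the rate and capacity of a resource scale together, whereas we vary them separately.

Madjidian et al. [12] identify a conflict between readiness to absorb energy and readiness to release it. Forecast-free optimal policies are known for one-sided objectives, namely unserved energy for discharging storage [5] and, under further assumptions, load shedding for ramp-limited generators [18]. To our knowledge, the worst-case range factor was not previously known, either at $\epsilon=0$ or in its order of growth as $\epsilon\to0$.

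**Cup Games.** The difference between a clairvoyant and an online dispatch evolves much as the fills do in the variable-processor cup game. That game has optimal backlog $\Theta(n)$ [10], and backlog $O(\epsilon^{-1}\log n)$ under augmentation [9]. Its emptier sees every fill, or approximate fills in the semi-oblivious cup game of [8]. Our algorithm sees only a sum, and must control each generator at that generator's own scale. The invariant in Section 2.3 is related to the quadratic invariants of [10].

**Techniques.** Lemma 1 uses the comparison criterion underlying the theorems of Blackwell [2] and of Sedaev and Semenov [16]. Section 3.4 uses the merge-and-reduce scheme for streaming quantiles [13, 14]. Its summaries parallel the $\tilde O(\epsilon^{-1/2})$-size coresets for the one-dimensional median of Huang et al. [7]. We prove the versions that we need.

## 1.3 Our Contributions

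Let $b(n,\epsilon)$ be the optimal worst-case range factor, defined formally in Section 2.1.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge1$ and $0<\epsilon\le1$,*

$$b(n,0)=n,\qquad \frac1{21}\min\{n,\epsilon^{-1/2}\}\le b(n,\epsilon)\le\min\{n,\;C\epsilon^{-1/2}\log^2(2/\epsilon)\}.$$

*The lower bounds hold even when all generators have the same ramp limit, as in [3].*

Chapter 2 proves the lower bounds and the upper bound $n$. Chapter 3 proves the bound that is independent of $n$. It also shows that, at the cost of a constant factor, an algorithm can follow advice exactly for as long as the advice remains feasible.

## 1.4 Notation

We write $[n]=\{1,\dots,n\}$. For a vector $x$, its $i$-th entry is $x^{(i)}$, and $x(S)$ is the sum of its entries in $S$. We write $\Delta x_t=x_t-x_{t-1}$, $a^+=\max\{a,0\}$ and $a^-=(-a)^+$.

# 2 THE EXACT RANGE FACTOR WITHOUT RESOURCE AUGMENTATION

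This chapter gives a lower bound for every $\epsilon$, followed by an algorithm that matches it exactly at $\epsilon=0$.

## 2.1 Model and Preliminaries

A *fleet* consists of generators with ramp limits $r_i>0$ and operating ranges $[-u_i,u_i]$, where $u_i>0$. Output is measured from the midpoint of the range. Let $\mathcal X=\prod_i[-u_i,u_i]$, and fix an initial dispatch $x_0\in\mathcal X$.

A *schedule* is a sequence $y_t\in\mathcal X$ with $y_0=x_0$ and $|\Delta y_t^{(i)}|\le r_i$. A demand sequence is *admissible* if $s_t=\mathbf 1^Ty_t$ for some schedule.

An online algorithm knows the fleet and $x_0$, and chooses $x_t$ as a function of $s_1,\dots,s_t$. It is *$(\epsilon,b)$-robust* if, on every admissible sequence of any length,

$$\mathbf 1^Tx_t=s_t,\qquad |\Delta x_t^{(i)}|\le(1+\epsilon)r_i,\qquad |x_t^{(i)}|\le b\,u_i\qquad\forall i,t. \tag{2.1}$$

The violation at generator $i$ is then at most $(b-1)u_i$. We define $b(n,\epsilon)$ as the infimum of all $b$ such that every fleet of at most $n$ generators has an $(\epsilon,b)$-robust algorithm from every initial dispatch. A single generator shows that $b(n,\epsilon)\ge1$.

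## 2.2 General Lower Bound on the Range Factor

The adversary moves the marginal generator along a walk. It positions one small generator in anticipation of each step of the walk, which the algorithm cannot do.

**Proposition 1.** *For $n\ge2$ and $\epsilon\ge0$, we have $b(n,\epsilon)\ge n-13\epsilon n^3$, even for fleets with all $r_i=1$.*

*Proof of Proposition 1.* Fix $0<b<n-13\epsilon n^3$ and put $m=n-1$. The generators are $0,\dots,m$. All have ramp limit $1$ and start at $0$. For integers $L_j\ge2$ chosen below, set

$$u_0=\tfrac12,\qquad u_j=1+\sum_{i=1}^j(L_i+2)\quad(j\in[m]).$$

Suppose that an $(\epsilon,b)$-robust algorithm exists. We build a schedule $y$ while tracking the gaps $\gamma_1=y^{(1)}$ and $\gamma_j=y^{(j)}-y^{(j-1)}$ for $j\ge2$. There are two kinds of moves.

- A *probe* at $k\in[m]$ takes one step. Each generator $i\in[m]\setminus\{k\}$ moves by $\operatorname{sgn}(i-k)$. Generator $0$ moves to $\eta/2$, where $\eta\in\{-1,1\}$, and generator $k$ moves by the opposite amount. The demand does not depend on $\eta$, so we may choose $\eta$ after seeing the algorithm's response. The next probe is at $k+\eta$.
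- A *reset* of $j$ takes $L_j$ steps. In each step, generators $i\ge j$ move by one unit in the direction that decreases $|\gamma_j|$, and the others stay fixed. Only the gap $\gamma_j$ changes.

The first probe is at $1$. After each probe, we reset every $j$ with $|\gamma_j|\ge L_j$.

A probe changes each gap by at most $2$, so $|\gamma_j|\le L_j+2$ at all times. Hence $y$ is a schedule, and $|y^{(j)}|\le u_j-1$ for $j\ge1$. A probe increases $\sum_j|\gamma_j|$ by at most $3$, and a reset step decreases it by $1$. Thus there are at most three times as many reset steps as probes.

After any probe, it is admissible to take $\eta=-1$ and then raise all $n$ generators by $1$. This forces the algorithm to raise generator $0$ by at least $n-m(1+\epsilon)=1-\epsilon m$. Together with the symmetric continuation, this shows that the response to every probe satisfies

$$|x^{(0)}|\le b/2-1+\epsilon m. \tag{2.2}$$

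For $m=1$ the right side is negative, a contradiction. For $m\ge2$, write the right side as $\beta(m-1)/2$. Then

$$1-\beta=\frac{n-b-2\epsilon m}{m-1}>13\epsilon m^2 .$$

Choose $\kappa>0$ with $1-\beta>13\epsilon m^2+6\kappa$. Put $A_j=2n\sum_{i<j}u_i$, and choose the $L_j$ successively so that $\kappa L_j\ge 2mA_j$.

Let $e=y-x$, so that $\sum_{i=0}^m e^{(i)}=0$. With $k$ the location of the next probe and $\bar k=(m+1)/2$, define

$$\Psi=\sum_{i=1}^m(i-k)\,e^{(i)}-\frac\beta2(k-\bar k)^2 .$$

By (2.1), $\Psi$ is bounded.

*Effect of a probe.* With $k$ held fixed, $\Psi$ decreases by at most $\epsilon\sum_{i=1}^m|i-k|\le\epsilon m^2/2$. Replacing $k$ by $k+\eta$ then adds

$$\eta e^{(0)}-\beta\eta(k-\bar k)-\frac\beta2=\frac{1-\beta}2-\eta\big(x^{(0)}+\beta(k-\bar k)\big).$$

Choose $\eta$ so that $\eta(x^{(0)}+\beta(k-\bar k))\le0$. By (2.2), we can take $\eta=1$ at $k=1$ and $\eta=-1$ at $k=m$, so the walk stays in $[m]$. Each probe therefore increases $\Psi$ by at least $(1-\beta-\epsilon m^2)/2$.

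*Effect of a reset.* During a reset of $j$, the net changes of $e^{(i)}$ for $i<j$ have absolute values summing to at most $A_j$. For $i\ge j$, measure the net changes in the direction of the reset. Each is at least $-\epsilon L_j$, and their sum is at most $A_j$. Their absolute values thus sum to at most $A_j+2\epsilon mL_j$. Hence $\Psi$ changes by at most

$$m(2A_j+2\epsilon mL_j)\le(\kappa+2\epsilon m^2)L_j .$$

After $M$ probes and their resets, $\Psi$ has grown by at least $M(1-\beta-13\epsilon m^2-6\kappa)/2$. This is unbounded in $M$, a contradiction. □

Taking $\epsilon=0$ gives $b(n,0)\ge n$. For $0<\epsilon\le1/26$, use $n'=\min\{n,\lfloor(26\epsilon)^{-1/2}\rfloor\}$ generators to obtain $b(n,\epsilon)\ge n'/2\ge\min\{n,\epsilon^{-1/2}\}/21$. For larger $\epsilon$, this bound follows from $b(n,\epsilon)\ge1$.

## 2.3 Algorithm Attaining the Factor $n$

Let $\mathcal Y_t$ be the polytope of endpoints $y_t$ of schedules that meet $s_1,\dots,s_t$. For $S\subseteq[n]$, define

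$$\Gamma(S)=\sum_{i\in S,\,j\notin S}\min\{u_i,u_j\},\qquad g_t(S)=\Gamma(S)+\min_{y\in\mathcal Y_t}y(S).$$

**Algorithm 1.** At time $t$, play any $x_t$ with $\mathbf 1^Tx_t=s_t$, with $|\Delta x_t^{(i)}|\le r_i$ for all $i$, and with $x_t(S)\le g_t(S)$ for all $S$.

**Proposition 2.** *On admissible demands, Algorithm 1 always has a valid move, and it is $(0,n)$-robust.*

*Proof of Proposition 2.* We first show that $g_t$ is submodular. Let $y$ and $y'$ attain the minima for $S$ and $S'$, and put $A=S\setminus S'$ and $A'=S'\setminus S$. Then

$$y(S\cup S')+y'(S\cap S')\le y(S)+y'(S')+2u(A').$$

Exchanging $y$ and $y'$ on the left gives the same bound with $u(A)$. So the minimum term in $g_t$ violates submodularity by at most $2\min\{u(A),u(A')\}$. On the other hand,

$$\Gamma(S)+\Gamma(S')-\Gamma(S\cup S')-\Gamma(S\cap S')=2\sum_{i\in A,\,j\in A'}\min\{u_i,u_j\}\ge2\min\{u(A),u(A')\}.$$

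For the inequality, keep only the pairs containing a generator of largest range in $A\cup A'$. Hence $g_t$ is submodular, with $g_t(\emptyset)=0$ and $g_t([n])=s_t$.

We use a standard fact [6, Section 3.1]. Let $g$ be submodular with $g(\emptyset)=0$. The polytope $\{x:x(S)\le g(S)\ \forall S,\ x([n])=g([n])\}$ meets a nonempty box $[\underline x,\overline x]$ if and only if, for all $S$,

$$\underline x(S)\le g(S)\quad\text{and}\quad g([n])-\overline x(S^c)\le g(S).$$

Assume that $x_{t-1}(S)\le g_{t-1}(S)$ for all $S$, which holds for $t=1$. Each $y_t\in\mathcal Y_t$ has a predecessor in $\mathcal Y_{t-1}$, and $\Delta y_t(S)\ge\max\{-r(S),\Delta s_t-r(S^c)\}$. Therefore

$$g_t(S)\ge x_{t-1}(S)+\max\{-r(S),\ \Delta s_t-r(S^c)\}.$$

These are the two conditions for the box $[x_{t-1}-r,x_{t-1}+r]$, so a valid move exists.

Finally, the constraints for $\{i\}$ and its complement give $|x_t^{(i)}-y^{(i)}|\le\Gamma(\{i\})\le(n-1)u_i$ for every $y\in\mathcal Y_t$. Thus $|x_t^{(i)}|\le nu_i$. □

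# 3 A RANGE FACTOR INDEPENDENT OF FLEET SIZE

This chapter proves the remaining bound of Theorem 1. If no robust algorithm existed, duality would give a certificate consisting of one online price process per generator. We convert these into clairvoyant prices that move little and nearly preserve the order of the original prices. Such prices would certify that the demand was not admissible.

## 3.1 Model and Preliminaries

Fix $0<\epsilon\le1$. We may assume $x_0=0$. Indeed, $y_t-x_0$ is a schedule for the fleet with doubled ranges, so a factor $b$ for all fleets started at $0$ gives the factor $2b+1$ in general.

### Reduction to Graded Fleets

Call a fleet *graded* if its generators can be ordered so that, for all $j$,

$$u_{j+1}\le u_j/32,\qquad \sum_{i\le j+1}r_i\ge(1+\epsilon)\sum_{i\le j}r_i. \tag{3.1}$$

**Lemma 1.** *If every graded fleet has an $(\epsilon',b)$-robust algorithm from $0$, then every fleet has a $((1+\epsilon)(1+\epsilon')-1,\,64b)$-robust algorithm from $0$.*

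*Proof of Lemma 1.* Sort the generators by increasing $u_i/r_i$. For integers $\lambda$, let $U(\lambda)=\sum_{i\le\lambda}u_i$ and $R(\lambda)=\sum_{i>\lambda}r_i$. Interpolate both linearly on $[0,n]$. Set $\lambda_0=0$, and let $\lambda_k$ be the least $\lambda>\lambda_{k-1}$ with

$$U(\lambda)\ge32U(\lambda_{k-1})\quad\text{and}\quad R(\lambda)\le R(\lambda_{k-1})/(1+\epsilon).$$

If there is none, set $\lambda_k=n$. Stop on reaching $n$, which takes finitely many steps because $U$ grows geometrically.

Define virtual generators by $r'_k=R(\lambda_{k-1})-R(\lambda_k)$ and $u'_k=\max\{U(\lambda_k),32U(\lambda_{k-1})\}$. In reverse order they form a graded fleet. Every admissible demand remains admissible: give virtual generator $k$ the fraction of $y^{(i)}$ equal to the length of $[i-1,i]\cap[\lambda_{k-1},\lambda_k]$.

We claim that, for all $\xi>0$,

$$\sum_k\min\{\xi r'_k,u'_k\}\le\sum_i\min\{\xi(1+\epsilon)r_i,\,64u_i\}. \tag{3.2}$$

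By the sorting, the right side equals $64U(\lambda)+\xi(1+\epsilon)R(\lambda)$ for some $\lambda$, say with $\lambda\in[\lambda_{k-1},\lambda_k]$. There are two cases.

- If $R(\lambda)\ge R(\lambda_{k-1})/(1+\epsilon)$, the left side is at most $\sum_{l<k}u'_l+\xi R(\lambda_{k-1})\le2U(\lambda)+\xi(1+\epsilon)R(\lambda)$.
- Otherwise the condition on $R$ holds strictly before $\lambda_k$, which forces $u'_k=32U(\lambda_{k-1})$. The left side is then at most $\sum_{l\le k}u'_l+\xi R(\lambda_k)\le64U(\lambda)+\xi R(\lambda)$.

Next we find $\alpha_{ik}\ge0$ with

$$\sum_i\alpha_{ik}=1,\qquad\sum_k\alpha_{ik}r'_k\le(1+\epsilon)r_i,\qquad\sum_k\alpha_{ik}u'_k\le64u_i.$$

By linear programming duality, it suffices to show that, for all $a_i,c_i\ge0$,

$$\sum_k\varphi(r'_k,u'_k)\le\sum_i\big(a_i(1+\epsilon)r_i+64c_iu_i\big),\qquad\text{where }\varphi(r,u)=\min_i(a_ir+c_iu).$$

The function $\varphi(1,\cdot)$ is nonnegative, nondecreasing, concave and piecewise linear. So $\varphi$ is a nonnegative combination of $r$, $u$ and functions $\min\{\xi r,u\}$. Inequality (3.2) and its limits as $\xi\to0,\infty$ give $\sum_k\varphi(r'_k,u'_k)\le\sum_i\varphi((1+\epsilon)r_i,64u_i)$, which implies the required bound.

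Now run the algorithm $x'$ for the graded fleet and play $x^{(i)}=\sum_k\alpha_{ik}x'^{(k)}$. □

### Adapted Processes and Lifts

Fix a finite probability space in which every point has positive probability, with a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$. Write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$. Every process equals $0$ at time $T+1$. For an adapted process $f$, define

$$d_t(f)=f_t-\mathbb E_tf_{t+1},\qquad V(f)=\mathbb E\sum_{t\le T}|d_t(f)|,$$

$$c_t(f)=\mathbf 1[f_t\le0]\,\mathbb E_tf_{t+1}^++\mathbf 1[f_t\ge0]\,\mathbb E_tf_{t+1}^-.$$

The seminorm $V$ is the conditional variation of quasimartingale theory [15], and $c_t$ measures sign changes. Parts (a) and (b) below are discrete forms of standard estimates.

**Lemma 2.** *Let $f,f^1,\dots,f^q$ be adapted.*

*(a) $\mathbb E\sum_tc_t(f)\le V(f)$.*

*(b) If $G$ is convex, $L$-Lipschitz in each coordinate, and $G(0)=0$, then $V(G(f^1,\dots,f^q))\le3L\sum_iV(f^i)$.*

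*(c) If $Q$ is an order statistic, or a lower or upper quantile with fixed weights and level, then $V(Q(f^1,\dots,f^q))\le6q\sum_iV(f^i)$.*

*Proof of Lemma 2.* (a) Checking the three possible signs of $f_t$ gives

$$c_t(f)\le\mathbb E_t\big[|f_{t+1}|-\operatorname{sgn}(f_t)f_{t+1}\big]\le\mathbb E_t|f_{t+1}|-|f_t|+|d_t(f)|.$$

Take expectations and sum over $t$.

(b) Let $g=G(f^1,\dots,f^q)$. Jensen's inequality gives $d_t(g)\le L\sum_i|d_t(f^i)|$. Also,

$$\mathbb E\sum_td_t(g)=\mathbb Eg_1\ge-L\sum_i\mathbb E|f^i_1|\ge-L\sum_iV(f^i).$$

Now use $|d|=2d^+-d$.

(c) The function $Q$ is continuous, and it equals a fixed coordinate on each region where the order of the coordinates is fixed. Across a facet $z_i=z_j$, its gradient changes by $0$ or $\pm(\mathbf e_i-\mathbf e_j)$. With $\Phi(z)=\sum_{i<j}|z_i-z_j|$, the function $Q+\Phi$ is therefore convex. Apply (b) to $Q+\Phi$ and to $\Phi$. □

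A *lift* of an adapted process $z$ is a process $\hat z$, not necessarily adapted, with $\mathbb E_t\hat z_t=z_t$. Its *movement* is $m_t(z)=\mathbb E_t|\hat z_t-\hat z_{t+1}|$.

A family of lifted processes is *aligned* if, for any two members and any $t$, the inequality $z_t\le w_t$ implies $\hat z_t\le\hat w_t$ pointwise. In that case

$$\mathbb E_t(\hat z_t-\hat w_t)^+=(z_t-w_t)^+,\qquad\mathbb E_t|\hat z_t-\hat w_t|=|z_t-w_t|. \tag{3.3}$$

## 3.2 From Lifted Prices to an Online Algorithm

The main step is the following statement, which we prove in Sections 3.3–3.5.

**Proposition 3.** *There are $\epsilon'=O(\epsilon)$ and $b=O(\epsilon^{-1/2}\log^2(2/\epsilon))$, depending only on $\epsilon$, with the following property. For every graded fleet, any adapted processes $p^i$ (one per generator) and $\theta$ have lifts such that*

$$\sum_iu_i\,\mathbb E\sum_tm_t(p^i)\le b\sum_iu_iV(p^i), \tag{3.4}$$

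$$\sum_ir_i\,\mathbb E_t|\hat p^i_t-\hat\theta_t|\le(1+\epsilon')\sum_ir_i|p^i_t-\theta_t|\qquad\forall t. \tag{3.5}$$

*Proof of Theorem 1.* By Chapter 2, Lemma 1 and a constant rescaling of $\epsilon$, it suffices to show that every graded fleet has an $(\epsilon',b)$-robust algorithm from $0$.

An algorithm assigns a point of the compact set $b\mathcal X$ to each admissible finite demand sequence. Each constraint in (2.1) is closed and involves at most two such sequences. By Tychonoff's theorem, it is enough to handle finitely many sequences. Extend them to a common length $T$ by holding demand constant. Give them the uniform distribution and the filtration generated by the demand, and fix a schedule $y$ for each.

Let $\mathcal A$ be the set of adapted processes $x$ satisfying the first two conditions of (2.1), with $\epsilon'$ in place of $\epsilon$. This set is compact and convex. It is nonempty, since we can split demand in proportion to the $r_i$. Suppose that no member satisfies the third condition. Strict separation then gives an adapted vector process $a$ with

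$$\max_{x\in\mathcal A}\mathbb E\sum_ta_t\cdot x_t<-b\sum_iu_i\,\mathbb E\sum_t|a_t^{(i)}|.$$

Put $p_t=\mathbb E_t\sum_{t'\ge t}a_{t'}$, with entries $p^i_t$. Then $d_t(p^i)=a^{(i)}_t$ and $\mathbb E\sum_ta_t\cdot x_t=\mathbb E\sum_tp_t\cdot\Delta x_t$. The increments can be optimized separately at each time and on each atom of $\mathcal F_t$. Linear programming duality gives an adapted multiplier $\theta$ for the balance constraint, with

$$\mathbb E\sum_t\Big[\theta_t\Delta s_t+(1+\epsilon')\sum_ir_i|p^i_t-\theta_t|\Big]<-b\sum_iu_iV(p^i). \tag{3.6}$$

Take the lifts from Proposition 3. On each demand sequence, the ramp and range constraints on $y$ give

$$\sum_t\Big[\hat\theta_t\Delta s_t+\sum_ir_i|\hat p^i_t-\hat\theta_t|\Big]\ge\sum_t\hat p_t\cdot\Delta y_t=\sum_t(\hat p_t-\hat p_{t+1})\cdot y_t\ge-\sum_{i,t}u_i|\hat p^i_t-\hat p^i_{t+1}|.$$

Since $\Delta s_t$ is $\mathcal F_t$-measurable, $\mathbb E[\hat\theta_t\Delta s_t]=\mathbb E[\theta_t\Delta s_t]$. Taking expectations and applying (3.4) and (3.5) contradicts (3.6). □

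## 3.3 Extending an Aligned Family

**Lemma 3.** *Let $\mathcal L$ be a finite aligned family, and let $z^1\le\dots\le z^q$ be adapted. The $z^\nu$ have lifts such that the enlarged family is aligned and each new member $z$ satisfies*

$$m_t(z)\le|d_t(z)|+2\sum_{w\in\mathcal L}c_t(z-w)+4\max_{w\in\mathcal L}m_t(w).$$

*An empty maximum is read as $0$.*

*Proof of Lemma 3.* We work backward in time, on one atom of $\mathcal F_t$ at a time. Let $\underline w^\nu$ be a member of $\mathcal L$ whose value at time $t$ is largest subject to being at most $z^\nu_t$. Define $\overline w^\nu$ symmetrically. Call their lifts at time $t$ the lower and upper *walls* of $\nu$, with a missing wall taken to be infinite.

*Clipping.* Let $Y^\nu$ be $\hat z^\nu_{t+1}$ clipped to lie between its walls. The $Y^\nu$ are sorted, because the $\hat z^\nu_{t+1}$ and both families of walls are sorted.

For $w=\underline w^\nu$, the upward displacement is at most $(\hat w_{t+1}-\hat z^\nu_{t+1})^++|\hat w_t-\hat w_{t+1}|$. The downward displacement has a symmetric bound. By (3.3) at time $t+1$,

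$$J^\nu:=\mathbb E_t|Y^\nu-\hat z^\nu_{t+1}|\le\sum_{w\in\mathcal L}c_t(z^\nu-w)+2\max_{w\in\mathcal L}m_t(w).$$

Moreover, $|\mathbb E_tY^\nu-z^\nu_t|\le|d_t(z^\nu)|+J^\nu$.

*Correcting the means.* Process $\nu=q,\dots,1$. Define the ceiling of $\nu$ as the minimum of its upper wall and the current $Y^{\nu+1}$, with $Y^{q+1}=\infty$. If $z_t^{\nu+1}\ge\overline w^\nu_t$, the ceiling is the upper wall on the whole atom. If $z_t^{\nu+1}<\overline w_t^\nu$, it is $Y^{\nu+1}$ on the whole atom. In every case its mean is at least $z^\nu_t$.

If the mean of $Y^\nu$ is below $z_t^\nu$, replace $Y^\nu$ by the convex combination with its ceiling that has mean $z^\nu_t$. If the ceiling is infinite, add a constant instead. Afterward, process $\nu=1,\dots,q$ and lower the means that are too large in the symmetric way.

These operations preserve the walls and the ordering, and we take the results as $\hat z_t^\nu$. Ordered variables with equal means coincide, so ties are respected and the family is aligned. Each $Y^\nu$ is corrected in one direction only, so the expected correction equals the error in its mean. Hence $m_t(z^\nu)\le|d_t(z^\nu)|+2J^\nu$. □

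## 3.4 Summarizing Blocks of Generators

Aligning all the prices would cost a factor proportional to $n$. We instead replace groups of prices by short summaries. Set

$$H=\lceil2\log_2(2/\epsilon)\rceil,\qquad K=\lceil H/\sqrt\epsilon\rceil,\qquad N=8K+1.$$

Index the generators, in the order of (3.1), by consecutive positive integers ending at a multiple of $2^H$. For $1\le h\le H$, a *block of height $h$* is a nonempty set consisting of the generators in $(a-2^h,a]$, where $2^h$ divides $a$. The blocks form binary trees whose leaves are the generators. Blocks of height $H$ are *top blocks*.

For a block $B$, at a given time, let $\pi_B$ put mass $r_i/r(B)$ on generator $i\in B$. Let $\mu$ be the mean of the prices under $\pi_B$, and let $\sigma$ be the mean of $|p-\mu|$. The *summary* $Z_B$ consists of the following $N$ *nodes*, sorted and with repetitions:

- the points $\mu$, $\mu\pm\sigma k/K$ and $\mu\pm\sigma(K/k)^2$, for $k\in[K]$;
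- the quantiles $\min\{z:\pi_B(p\le z)\ge w\}$ and $\max\{z:\pi_B(p\ge z)\ge w\}$, at the *levels* $w=(k/K)^3$ and $w=1-((k-1)/K)^3$, for $k\in[K]$.

The smallest and largest prices in $B$ are nodes. The function $\sigma$ is convex and $2$-Lipschitz in each price. Applying Lemma 2 before and after sorting shows that every node $z$, viewed as a process, satisfies

$$V(z)\le P\sum_{i\in B}V(p^i),\qquad P=6N^2(6\cdot2^H+6K^2+1). \tag{3.7}$$

The next lemma concerns a single time and outcome. A *route* for generator $i$ starts at $p^i$ and visits one node of each block containing $i$, in order of height. It then visits one node of each later top block, in order, and ends at $\theta$. Its length is the total distance traveled on the real line.

**Lemma 4.** *For a graded fleet and any real numbers $p^i$ and $\theta$, there are routes whose lengths $\Lambda_i$ satisfy*

$$\sum_ir_i\Lambda_i\le(1+O(\epsilon))\sum_ir_i|p^i-\theta|.$$

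*Proof of Lemma 4.* Let $z_i^0=p^i$. Let $z_i^h$ be the largest node not exceeding $z_i^{h-1}$ in the block of height $h$ containing $i$. It exists because, by induction, $z_i^{h-1}$ is at least the smallest price in that block.

If $p^i\ge\theta$, the route follows $z_i^0,z_i^1,\dots$ for as long as these are at least $\theta$. We say that $i$ has *crossed* by height $h$ if $z_i^h<\theta$. From the first such height onward, and in all later top blocks, the route uses the node nearest to $\theta$. If $p^i<\theta$, we use the mirror image of this construction.

Let $\chi_B$ be the $\pi_B$-mass of generators that have crossed by the height of $B$, and let $\delta_B=\operatorname{dist}(\theta,Z_B)$. Each route moves monotonically toward $\theta$ until it starts using nearest nodes. The triangle inequality through $\theta$ therefore gives

$$\sum_ir_i\Lambda_i\le\sum_ir_i|p^i-\theta|+2\sum_Br(B)\chi_B\delta_B+2\sum_{B\text{ top}}\delta_B\sum_{i<\min B}r_i. \tag{3.8}$$

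*Distance to a summary.* Fix $B$. Let $M_B$ be the mean of $|p-\theta|$ under $\pi_B$, and put $\rho=|\theta-\mu|$. Then $\delta_B\le\rho\le M_B$ and $\sigma\le2M_B$. Set $\omega=1$ if $\rho\le\sigma$, and $\omega=\sigma/\rho$ otherwise. We claim that

$$\delta_B\sqrt\omega\le2M_B/K. \tag{3.9}$$

If $\rho\le\sigma$, then $\delta_B\le\sigma/K$. If $\rho>K^2\sigma$, then $\sqrt\omega<1/K$. In the remaining case, choose $k\in[K-1]$ with $\sigma(K/(k+1))^2<\rho\le\sigma(K/k)^2$. Then $\delta_B\le2\rho/(k+1)$ and $k+1>K\sqrt\omega$. This proves (3.9).

*Mass that crosses.* For $B$ of height $h$, let $F(x)=\pi_B(p^i<x)$ and $G(x)=\pi_B(z_i^h<x)$. We claim that, for all $x\in\mathbb R\cup\{\infty\}$,

$$G(x)^{1/3}\le F(x)^{1/3}+h/K,\qquad(1-F(x))^{1/3}\le(1-G(x))^{1/3}+h/K. \tag{3.10}$$

We use induction on $h$. The claim is trivial for leaves, where $h=0$. For the inductive step, let $x'$ be the least node of $B$ that is at least $x$, or $\infty$ if there is none. Then $z_i^h<x$ if and only if $z_i^{h-1}<x'$.

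If $F(x)<1$, let $w$ be the least level exceeding $F(x)$. The node $\min\{z:\pi_B(p\le z)\ge w\}$ is at least $x$, so $F(x')<w$. By the spacing of the levels,

$$F(x')^{1/3}\le F(x)^{1/3}+1/K,\qquad(1-F(x))^{1/3}\le(1-F(x'))^{1/3}+1/K.$$

These inequalities also hold when $F(x)=1$. Now apply the induction hypothesis at $x'$ to the children of $B$. By Minkowski's inequality, bounds of the form $a^{1/3}\le a'^{1/3}+c$ are preserved when $a$ and $a'$ are averaged over the children. Combining the averaged bounds with the last display proves (3.10).

The mass crossing from above is $G(\theta)-F(\theta)$. Markov's inequality gives $\min\{F(\theta),1-F(\theta)\}\le\omega$. With $c=H/K$, the appropriate half of (3.10) yields

$$G(\theta)-F(\theta)\le3c(\omega^{1/3}+c)^2\le6c\sqrt\omega+6c^3.$$

The same bound holds for crossings from below. By (3.9), $\chi_B\delta_B\le(24c/K+12c^3)M_B$.

*Summation.* At each height, $\sum_Br(B)M_B=\sum_ir_i|p^i-\theta|$. The middle term of (3.8) is therefore at most this sum times

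$$2H(24c/K+12c^3)\le48\epsilon+24H\epsilon^{3/2}=O(\epsilon).$$

Every top block other than the first contains $2^H\ge\epsilon^{-2}$ generators. By (3.1) and Bernoulli's inequality, $\sum_{i<\min B}r_i\le\epsilon\,r(B)$. So the last term of (3.8) is at most $2\epsilon\sum_ir_i|p^i-\theta|$. □

## 3.5 Constructing the Lifts

The factor $P$ in (3.7) is large. We offset it by delaying each summary until we reach generators with much smaller ranges.

*Proof of Proposition 3.* Let $D=\lceil\log_2(2HNP)\rceil=O(\log(2/\epsilon))$. We maintain an aligned list, initially empty, and make every insertion using Lemma 3. At stage $k=1,2,\dots$, we do the following.

1. If $k$ is a generator, insert $p^k$.
2. If a block $(a-2^h,a]$ has $k=a+2^{h-1}+D$, insert its summary. Then remove its children's summaries, or their prices if $h=1$. If it is a top block, also remove the summary of the preceding top block.

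A removed process keeps its lift. After the last top block has been inserted, insert $\theta$.

At most one block is inserted per stage, since the largest power of two dividing $k-D$ determines $h$. Children are inserted before their parents. Consequently, any two consecutive points of a route belong to processes that were in the list together. Apply Lemma 4 on each atom of $\mathcal F_t$. By (3.3) and the triangle inequality, $\mathbb E_t|\hat p^i_t-\hat\theta_t|\le\Lambda_i$. This proves (3.5).

For (3.4), we first bound the size of the list. A price is removed within $D+2$ stages of its insertion. Summaries of height $h$ are inserted $2^h$ stages apart, and each is removed within $\tfrac32 2^h$ stages, except for the last top block. So the list holds at most two summaries of each height, and its size is at most

$$\ell=2HN+D+3=O(\epsilon^{-1/2}\log^2(2/\epsilon)).$$

Let $W_k=\sum_{i\le k}2^{k-i}V(p^i)$. A summary present at stage $k$ involves only generators $i\le k-D$. By (3.7), the sum of $V$ over the list, including the processes being inserted, is at most

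$$W_k+2HNP\,2^{-D}W_k\le2W_k.$$

Let $E=\mathbb E\sum_t\max_zm_t(z)$, where the maximum is over all processes inserted so far. By Lemma 3 and Lemma 2(a), inserting new processes into a list $\mathcal L$ at stage $k$ makes $E$ at most

$$4E+\sum_{z\text{ new}}\Big(V(z)+2\sum_{w\in\mathcal L}\big(V(z)+V(w)\big)\Big)\le4E+4\ell W_k.$$

There are at most two insertions per stage. The value $E_k$ after stage $k$ therefore satisfies $E_k\le16E_{k-1}+20\ell W_k$, which gives

$$E_k\le23\ell\sum_{i\le k}16^{k-i}V(p^i).$$

Finally, (3.1) gives $u_k\le32^{i-k}u_i$ for $i\le k$. Summing over generators,

$$\sum_ku_k\,\mathbb E\sum_tm_t(p^k)\le\sum_ku_kE_k\le46\ell\sum_iu_iV(p^i).$$

This proves (3.4) with $b=46\ell$. □

## 3.6 Incorporating Untrusted Advice

As in [3], let $\mathsf{ADV}$ start at $x_0$, meet demand and obey the ramp limits, while possibly leaving $\mathcal X$.

**Corollary 1.** *Let $b=n$ if $\epsilon=0$, and let $b=\min\{n,C\epsilon^{-1/2}\log^2(2/\epsilon)\}$ if $0<\epsilon\le1$. There is an online algorithm that equals $\mathsf{ADV}$ until $\mathsf{ADV}$ first leaves $\mathcal X$, and that satisfies (2.1) with range factor $2b+1$ on every admissible demand sequence.*

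*Proof of Corollary 1.* Suppose that $\mathsf{ADV}$ first leaves $\mathcal X$ at time $t_0+1$. The demand $s_t-s_{t_0}$, for $t\ge t_0$, is admissible from $0$ for the fleet with doubled ranges, as witnessed by $y_t-y_{t_0}$. From time $t_0+1$, play $x_{t_0}$ plus the output of an $(\epsilon,b)$-robust algorithm for that fleet. □

This algorithm has exactly the cost of the advice whenever the advice is feasible throughout. Its violation per step is at most $2b\sum_iu_i$, however far the advice strays. The lower bounds of Theorem 1 still apply, since the advice could itself be computed online.

## 3.7 Discussion and Future Work

Feasibility in hindsight does not supply a violation-free baseline, or even one whose range factor is bounded over all fleets. With ramp augmentation $\epsilon$, a range factor of $\epsilon^{-1/2}$ is necessary and sufficient, up to logarithmic factors.

The worst cases necessarily involve many time scales. Suppose that the ratios $u_i/r_i$ lie in $q$ dyadic intervals and $x_0=0$. We can merge each class, run Algorithm 1, and divide each class's output in proportion to the ramp limits. This gives the factor $2q$ without augmentation.

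Two questions remain open. The first is whether the factor $\log^2(2/\epsilon)$ between our bounds can be removed. The second is whether an efficient algorithm attains the bound of this chapter. Our proof gives a feasible linear program on every finite scenario tree, but it reaches the set of all admissible demands through compactness.
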